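# The cost of exact Bayes estimates for prior probabilities

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hjort (1986) computes Bayes estimates of the prior probabilities of $K$ classes from $M$ unclassified vectors by filling in a table. We show that, under the randomised strong exponential time hypothesis (SETH), exact evaluation is essentially as expensive as writing down the whole table. For each fixed $K\ge2$ and each Dirichlet prior with integer parameters, the uniform one included, the worst-case cost is $M^{K+o(1)}$ bit operations when the density values have $O(\log M)$ bits. Under the same hypothesis the exponent is $K$ for a single table entry, and for the permanent of a rank $K$ matrix given in factorised form. For rational Dirichlet parameters and $K\ge3$ we obtain the lower exponent $K-1$, which is sharp for the number of additions, subtractions and multiplications.

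## Introduction and overview

Suppose that the class densities $f_1,\dots,f_K$ are known, and that a map supplies unclassified vectors $X_1,\dots,X_M$ from the mixture $\sum_k\pi_kf_k$. Section 7.1.B of Hjort (1986) gives a recursion for the Bayes estimates of the $\pi_k$. It replaces a sum of $K^M$ terms by a table with of order $M^{K-1}$ entries. Hjort notes that the work still grows quickly with $K$, and recommends maximum likelihood instead. We ask how much of this work is necessary.

The recursion uses of order $M^K$ arithmetic operations, or about $M^{K+1}$ bit operations when carried out exactly. Fast multiplication saves a factor $M$. One might hope for much more, since both the input and the answer have only $O(M\log M)$ bits. We prove that, for integer Dirichlet parameters and under SETH, *no further power of $M$ can be saved by any exact algorithm*. Even for two classes the worst-case cost is essentially quadratic.

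Section 1 sets up the problem and gives the upper bound. Section 2 shows that Bayes' formula remains true modulo suitable primes $p$, with the simplex replaced by its points over $\mathbb F_p$. Section 3 constructs a likelihood that vanishes at all these points, except one that encodes the solution of a Boolean formula. The simplex has room for $K-1$ groups of Boolean variables, and a $K$th group is carried by the prime itself. Section 4 derives the lower bounds. Earlier work and limitations are discussed in Section 5.

## 1. The Bayes estimates and their computation

### 1.A The table

Throughout, $K\ge2$ is fixed and $d=K-1$. The data are non-negative integers $b_{ik}\le M^2$, the non-zero row $(b_{i1},\dots,b_{iK})$ being proportional to $(f_1(X_i),\dots,f_K(X_i))$. Up to a constant, the likelihood is

$$L(x)=\prod_{i=1}^M\sum_{k=1}^Kb_{ik}x_k=\sum_aS_M(a)\,x^a,\tag{1.1}$$

where $a$ runs through the $\binom{M+d}{d}$ non-negative integer vectors with sum $M$. The numbers $S_M(a)$ form Hjort's table, and his recursion (7.17) multiplies in one factor at a time.

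Let the prior be Dirichlet with fixed positive rational parameters $\alpha_1,\dots,\alpha_K$, having sum $|\alpha|$ and common denominator $\tau$. Write $[x^a]P$ for a coefficient of the polynomial $P$, put $(\gamma)_j=\gamma(\gamma+1)\cdots(\gamma+j-1)$, and define

$$Z(P)=\sum_a[x^a]P\ \prod_k(\alpha_k)_{a_k}.$$

By the formula for Dirichlet moments, the Bayes estimates are

$$\tilde\pi_k=\frac{Z(x_kL)}{(M+|\alpha|)\,Z(L)}.\tag{1.2}$$

The uniform prior, with every $\alpha_k=1$, gives Hjort's (7.18). *Exact* computation means producing these numbers as fractions.

Time means bit operations on a random access machine, and $\tilde O$ suppresses powers of $\log M$. The following tasks take time linear in their total input length, up to logarithmic factors (von zur Gathen and Gerhard, 2013; Schönhage, 1971):

- multiplying a list of integers, or dividing one integer by another;
- reducing one integer modulo each member of a list;
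- reducing a fraction, or recovering it from a close approximation by continued fractions.

### 1.B Saving a factor $M$

Each $S_M(a)$ is less than $2^W$, for some $W=O(M\log M)$. In (1.1), set $x_K=1$ and $x_u=2^{W(M+1)^{u-1}}$ for $u\le d$. The $M$ factors become integers of total length $\tilde O(M^K)$, and the table appears among the digits of their product in base $2^W$. Formula (1.2) needs $O(M^d)$ further operations on numbers of length $\tilde O(M)$. Thus *the table and the exact estimates can be found in time $\tilde O(M^K)$*.

Alternatively, substitute $x_u=z^{(M+1)^{u-1}}$ and use fast multiplication of polynomials in $z$. This produces the integers $\tau^{M+1}Z(x_kL)$, to which the estimates are proportional, with $\tilde O(M^{K-1})$ additions, subtractions and multiplications.

### 1.C The hypothesis

A *$w$-formula* is a conjunction of clauses, each a disjunction of at most $w$ literals. We use the following randomised form of the hypothesis of Impagliazzo and Paturi (2001).

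**SETH.** *For every $\delta>0$ there is a $w$ such that no bounded-error randomised algorithm decides satisfiability of $w$-formulae in $n$ variables in time $O(2^{(1-\delta)n})$.*

Calabro, Impagliazzo, Kabanets and Paturi (2008) proved that this is equivalent to the same statement for formulae promised to have at most one satisfying assignment. All formulae below carry this promise, and $n$ is taken sufficiently large. The algorithms excluded by our theorems may be randomised, with error probability at most $1/3$.

## 2. Bayes' formula modulo a prime

Put $\sigma(x)=x_1+\dots+x_K$ and $\Delta_p=\{x\in\mathbb F_p^K:\sigma(x)=1\}$. A fraction whose denominator is prime to $p$ has a well-defined residue modulo $p$.

**Lemma 1.** *Let the prior be uniform, and let $p$ be a prime with*

$$d(p-1)\le M\le K(p-1)-2.\tag{2.1}$$

*If $\sum_{x\in\Delta_p}L(x)\ne0$ in $\mathbb F_p$, then $\tilde\pi_k$ has denominator prime to $p$, and*

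$$\tilde\pi_k\equiv\frac{\sum_{x\in\Delta_p}x_kL(x)}{\sum_{x\in\Delta_p}L(x)}\pmod p.$$

**Proof.** Let $P$ be a homogeneous integer polynomial of degree $K(p-1)-e$, where $1\le e\le p-1$. In $Z(P)=\sum_a[x^a]P\prod_ka_k!$, the terms with some $a_k\ge p$ vanish modulo $p$. In the other terms write $a_k=p-1-j_k$, so that $\sum_kj_k=e$. Wilson's theorem gives $a_k!\,j_k!\equiv(-1)^{j_k+1}$. By the multinomial theorem,

$$e!\,Z(P)\equiv(-1)^{e+K}\,[x_1^{p-1}\cdots x_K^{p-1}]\,(P\sigma^e).$$

The sum of $x^j$ over $\mathbb F_p$ is $-1$ when $j$ is a positive multiple of $p-1$, and zero otherwise. Since $P\sigma^e$ has degree $K(p-1)$, its sum over $\mathbb F_p^K$ is $(-1)^K$ times the coefficient just displayed.

Furthermore, $P\sigma^e$ vanishes where $\sigma=0$, and is unchanged when $x$ is multiplied by a non-zero scalar. The same sum therefore equals $(p-1)\sum_{\Delta_p}P$. Hence

$$e!\,Z(P)\equiv(-1)^{e+1}\sum_{x\in\Delta_p}P(x).\tag{2.2}$$

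Now take $e=K(p-1)-M$, which lies between $2$ and $p-1$. Then $M+K\equiv-e$. Applying (2.2) to $L$ and to $x_kL$ gives

$$(e-1)!\,(M+K)Z(L)\equiv(-1)^e\sum_{\Delta_p}L,\qquad (e-1)!\,Z(x_kL)\equiv(-1)^e\sum_{\Delta_p}x_kL.$$

The claim follows from (1.2). ∎

In particular, if $L$ is non-zero at exactly one point of $\Delta_p$, then the vector of Bayes estimates reduces to that point.

**Example.** Take two classes and the four rows $(1,0)$, $(0,1)$, $(2,3)$, $(2,1)$. In terms of $\pi=\pi_1$ the likelihood is $\pi(1-\pi)(3-\pi)(1+\pi)$, which modulo 5 is non-zero only at $\pi=2$. Integration gives $\tilde\pi_1=19/37$, and indeed $19/37\equiv2\pmod5$.

## 3. Writing a formula as a product of linear factors

### 3.A Reading a clause from one linear form

We shall code groups of Boolean variables as integers. Each clause must be readable from a single linear combination of the codes. For a sharp exponent, the combination can be only slightly longer than one group.

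**Lemma 2.** *Fix integers $J\ge2$, $w\ge3$, and $\eta>0$. There is a constant $c$ with the following property. From a $w$-formula in $n$ variables one can compute, in time $Bn^{O(1)}$, positive integers $m=O(n^w)$ and $B$ with*

$$2^{n/J}\le B\le c\,2^{(1+\eta)n/J},$$

*a set $A$ with $\{0,1\}\subset A\subset\{0,\dots,B-1\}$, and a list of at most $mB$ factors*

$$\lambda_1y_1+\dots+\lambda_Jy_J-t,\qquad 1\le\lambda_u\le c,\quad 0\le t<B,\tag{3.1}$$

*with integer coefficients. Writing $F$ for their product, we have:*

*(i) Each factor has absolute value less than $B$ on $A^J$.*

*(ii) If the formula is unsatisfiable, then $F$ vanishes on $A^J$.*

*(iii) If it has one satisfying assignment, then $F$ vanishes on $A^J$ except at exactly one point $y^*$. Every $y^*_u$ is at least 2, and the assignment can be read from the digits of $y^*$.*

**Proof.** Choose an integer $\nu$ with

$$(1+1/\nu)\{1+(\log_2J)/\nu\}\le1+\eta,$$

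and work in base $\beta=J2^\nu$. Fix distinct primes $\rho_1,\dots,\rho_w$ larger than $w(\nu+1)$, with product $\rho$. Call position $i$ *blank* if $i\equiv-1\pmod{\rho_j}$ for some $j$. For any $\Lambda$, at most $\sum_j\Lambda/\rho_j\le\Lambda/(\nu+1)$ of the positions $0,\dots,\Lambda-1$ are blank.

Put $\kappa=\lceil(\lceil n/J\rceil+2)/\nu\rceil$ and $\Lambda=\lceil(1+1/\nu)\kappa\rceil$. The first $\kappa$ non-blank positions lie below $\Lambda$, and they include position 0. Let $A$ consist of the integers whose digits are less than $2^\nu$ in these positions and zero elsewhere. Put $B=\beta^{\Lambda+\rho}$. Then $B\ge|A|\ge2^{n/J}$, and

$$\log_2B=(\nu+\log_2J)(1+1/\nu)\frac n{J\nu}+O(1)\le(1+\eta)\frac nJ+O(1).$$

Divide the variables into $J$ groups of size at most $\lceil n/J\rceil$. Fill each group up to size $\nu\kappa$ with new variables, forced to be true by unit clauses. Each group receives at least two new variables. After deleting repetitions, let $m$ be the number of clauses. Storing $\nu$ variables in each digit identifies the assignments with $A^J$. The forced variables make each coordinate of a satisfying assignment at least 2.

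Consider one clause. Suppose its $j$th variable belongs to group $u(j)$ and is stored in position $i_j$. By the Chinese remainder theorem there are $s_1,\dots,s_J\in\{0,\dots,\rho-1\}$ such that, for each $j$,

$$s_{u(j)}\equiv-1-i_j,\qquad s_v\equiv0\quad(v\ne u(j))\pmod{\rho_j}.$$

Put $\ell(y)=\sum_u\beta^{s_u}y_u$. For $y\in A^J$ this addition has no carries, since $J(2^\nu-1)<\beta$. In particular $0\le\ell(y)<B$.

The digit of $\ell(y)$ in position $i_j+s_{u(j)}$ is the sum, over $v$, of the digits of $y_v$ in positions $i_j+s_{u(j)}-s_v$. For $v\ne u(j)$ this position is congruent to $-1$ modulo $\rho_j$. It is therefore blank or negative, and contributes zero. What remains is the digit of $y_{u(j)}$ that holds the $j$th variable.

Thus $\ell(y)$ displays all variables of the clause. Let $V$ be the set of $t\in\{0,\dots,B-1\}$ whose digits, read in this way, make every literal false. The clause fails at $y$ exactly when $\prod_{t\in V}\{\ell(y)-t\}=0$. Taking these factors for all clauses proves the lemma. ∎

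### 3.B Letting the prime carry one group

Apply Lemma 2 with $J=K$. Put $R=4(m+K)B$, choose an integer $N$ uniformly from $(R,3R]$, and let $h=\lfloor N/2\rfloor$. Define the integer polynomials

$$q(x)=\prod_{|t|\le h,\ t\notin A}(x-t),\qquad G(x_1,\dots,x_d)=F(x_1,\dots,x_d,N)\prod_{u=1}^dq(x_u).\tag{3.2}$$

We keep them as lists of factors. Their degrees satisfy

$$N-B\le\deg q\le N,\qquad\deg F\le mB\le N/4.\tag{3.3}$$

Call a prime $p$ *admissible* if $N-p\in A$. The admissible primes can be listed by a sieve in time $\tilde O(N)$, and they satisfy $N-B<p\le N$.

**Lemma 3.** *Let $p$ be admissible. If the formula is satisfiable and $p=N-y^*_K$, then $G$ is non-zero at exactly one point of $\mathbb F_p^d$, namely $(y_1^*,\dots,y_d^*)$. In all other cases $G$ vanishes on $\mathbb F_p^d$.*

*For a satisfiable formula, $N-y_K^*$ is prime with probability at least $c_0/\log R$, where $c_0>0$ is absolute.*

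**Proof.** There are at least $N\ge p$ consecutive integers with $|t|\le h$, so they represent every residue. If $y\in A$, then $|t-y|<h+B<p$, so $t\equiv y$ only when $t=y$. Hence $q$ is non-zero modulo $p$ precisely on $A$.

Put $y_K=N-p$. For $y_1,\dots,y_d\in A$ we have

$$F(y_1,\dots,y_d,N)\equiv F(y_1,\dots,y_d,y_K)\pmod p.$$

By Lemma 2(i), a factor on the right vanishes modulo $p$ only if it is zero. Parts (ii) and (iii) now give the statements about $G$.

Finally, $N-y_K^*$ is uniform on $2R$ consecutive integers that include $(R,2R]$. By Chebyshev's estimate, the latter interval contains at least $2c_0R/\log R$ primes. ∎

The polynomial $G$ does not depend on $p$. A single exact computation with $G$ can therefore be reduced modulo every admissible prime afterwards, at little cost.

## 4. Lower bounds

The proofs below share one calculation. We may assume $0<\varepsilon<1$, and we use Lemma 2 with $\eta=\varepsilon/(2J)$. Suppose a formula can be decided in $n^{O(1)}$ rounds, each costing $O(M^{J-\varepsilon})+Mn^{O(1)}$ up to logarithmic factors, where $M\le Bn^{O(1)}$. Since $J-\varepsilon>1$, the total time is

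$$2^{(1+\eta)(1-\varepsilon/J)n}n^{O(1)}\le2^{\{1-\varepsilon/(2J)\}n}n^{O(1)}.\tag{4.1}$$

The saving in the exponent is independent of $w$, so this contradicts SETH.

### 4.A The uniform prior and other integer parameters

**Theorem 1.** *Assume SETH. Fix $K\ge2$, positive integers $\alpha_1,\dots,\alpha_K$, and $\varepsilon>0$. No algorithm computes the Bayes estimates exactly in time $O(M^{K-\varepsilon})$, even when every $b_{ik}$ belongs to $\{1,\dots,M^2\}$.*

**Proof.** We first turn the factors of (3.2) into observations.

- Replace $x_u-t$ by $x_u-t\sigma$ if $t\le-1$, and by $t\sigma-x_u$ if $t\ge2$. The values $t=0,1$ belong to $A$ and do not occur.
- Replace each factor coming from (3.1) by $\sum_{u\le d}\lambda_ux_u+(\lambda_KN-t)\sigma$.
- Add copies of $\sigma$ until there are $M=dN+h$ factors. This is possible by (3.3).

All coefficients of these linear forms are positive integers of size $O(N)$, hence at most $M^2$ for large $n$. Their product $L$ equals $\pm G$ on the hyperplane $\sigma=1$.

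The Bayes estimates for $L$ under the given prior equal those for

$$L'=L\prod_kx_k^{\alpha_k-1}$$

under the uniform prior. Its degree is $M'=M+|\alpha|-K$. For large $n$ and every admissible $p$,

$$d(p-1)\le dN\le M'\le KN-N/2+|\alpha|\le K(N-B)-2\le K(p-1)-2,$$

because $N/2>2(m+K)B$. So (2.1) holds for $L'$.

Suppose the formula is satisfiable and $p=N-y^*_K$ is prime. By Lemma 3, $L$ is non-zero at just one point of $\Delta_p$, namely

$$\Big(y_1^*,\dots,y_d^*,\ 1-\sum_{u\le d}y_u^*\Big).$$

No coordinate of this point is zero modulo $p$, since $2\le y_u^*<B$ and $dB<p$. It is therefore also the only point where $L'$ is non-zero. Lemma 1 gives

$$\tilde\pi_u\equiv y_u^*\pmod p,\qquad u=1,\dots,d.\tag{4.2}$$

Now run the supposed algorithm once, and put its output in lowest terms. Reduce numerators and denominators modulo all admissible primes simultaneously. For each prime $p$ that divides no denominator, form

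$$(\tilde\pi_1\bmod p,\ \dots,\ \tilde\pi_d\bmod p,\ N-p),$$

and test whether it codes a satisfying assignment.

An unsatisfiable formula never passes this test. By (4.2) and Lemma 3, a satisfiable one passes with probability at least $2c_0/(3\log R)$. Since $\log R=O(n)$, it suffices to make $O(n)$ independent rounds. Here $M=O(R)\le Bn^{O(1)}$, so (4.1) applies with $J=K$. ∎

By 1.B, the exponent $K$ is best possible.

**Remark 1.** The bound also covers numerical methods run to high precision. Under the assumptions of Theorem 1, no algorithm achieves absolute error $2^{-D}$, for all $D$, in time $O\{(M+D)^{K-\varepsilon}\}$. Indeed, the denominator in (1.2) is at most $Q=(M+|\alpha|)^{M+1}(KM^2)^M$. An error below $1/(2Q^2)$ requires only $D=O(M\log M)$, and continued fractions then recover the exact value in time $\tilde O(M)$.

**Remark 2.** The positive rows used in the proof can all arise from normal classes. If these have a common non-singular covariance matrix and affinely independent means in $\mathbb R^d$, then $(\log f_u(X)/f_K(X))_{u\le d}$ is an invertible affine function of $X$.

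### 4.B One entry of the table, and permanents of low rank

**Theorem 2.** *Assume SETH, and fix $K\ge2$ and $\varepsilon>0$. For inputs with entries in $\{0,\dots,M^2\}$, neither of the following can be computed exactly in time $O(M^{K-\varepsilon})$:*

*(i) one prescribed entry $S_M(a)$;*

*(ii) the permanent of $UV$, given an $M\times K$ matrix $U$ and a $K\times M$ matrix $V$.*

*Furthermore, one prescribed elementary symmetric function of $M$ integers in $\{0,\dots,M^2\}$ cannot be computed in time $O(M^{2-\varepsilon})$. All three exponents are sharp.*

**Proof.** Put $G_h(x)=G(x_1+h,\dots,x_d+h)$. Its factors have non-negative integer coefficients of size $O(N)$. Multiply the constant term of each factor by $x_K$, and add factors $x_K$ until the degree is $M=dN+h$. For the resulting data and $a=(h,\dots,h,M-dh)$,

$$S_M(a)=[x_1^h\cdots x_d^h]\,G_h.$$

Let $p$ be admissible. By (3.3), $G_h$ has degree at most $5N/4$ in each variable. Also $h<p-1$ and $h+p-1>5N/4$. Thus $h$ is the only possible exponent congruent to $h$ modulo $p-1$. Summing monomials over $\mathbb F_p^\times$ gives

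$$S_M(a)\equiv(-1)^d\sum_{x\in(\mathbb F_p^\times)^d}G_h(x)\prod_ux_u^{-h}\pmod p.$$

If the formula is unsatisfiable, Lemma 3 shows that every admissible prime divides $S_M(a)$. If it is satisfiable and $p=N-y^*_K$ is prime, the sum has exactly one non-zero term. This term is at $x_u=y_u^*-h$, which is allowed since $0<h-y_u^*<p$. Then $p$ does not divide $S_M(a)$. Testing divisibility in $O(n)$ independent rounds decides the formula, and (4.1) proves (i).

For (ii), take $U=(b_{ik})$, and let $V$ be the zero-one matrix for which $UV$ repeats column $k$ of $U$ exactly $a_k$ times. Then $\operatorname{per}(UV)=S_M(a)\prod_ka_k!$, and the division takes time $\tilde O(M)$.

When $K=2$, the leading coefficient of each factor of $G_h$ divides $\beta^\rho$. In the variable $z=\beta^\rho x_1$, the polynomial $G_h$ is therefore a known power of $\beta$ times $\prod_i(z+v_i)$. There are $\Theta(N)$ numbers $v_i$, all non-negative integers of size $O(N)$. Up to a known power of $\beta$, the required coefficient is one of their elementary symmetric functions. This proves the third bound.

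The matching upper bounds follow from 1.B. For permanents we use the identity underlying the algorithm of Barvinok (1996),

$$\operatorname{per}(UV)=\sum_aS^U_M(a)\,S^{V'}_M(a)\prod_ka_k!,$$

where the two tables are formed from the rows of $U$ and the columns of $V$. ∎

### 4.C Rational parameters

For priors such as Jeffreys', with every $\alpha_k=\frac12$, we use a single prime and obtain an exponent smaller by one. This still determines the number of arithmetic operations. An *arithmetic programme* is a list of additions, subtractions and multiplications, starting from the $b_{ik}$ and the constant 1.

**Theorem 3.** *Assume SETH. Fix $K\ge3$, positive rationals $\alpha_1,\dots,\alpha_K$, and $\varepsilon>0$. The Bayes estimates cannot be computed exactly in time $O(M^{K-1-\varepsilon})$. Nor can one, in this time, write down an arithmetic programme for the $K$ numbers $\tau^{M+1}Z(x_kL)$.*

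**Proof.** Apply Lemma 2 with $J=d$. By the prime number theorem for arithmetic progressions, for large $n$ there is a prime $p\equiv1\pmod{2\tau}$ between $4\tau(m+K)B$ and twice that number. Find one by a sieve, and put $T=(p-1)/(2\tau)$. Then $T\ge mB+K+2$.

Let $r_k\in\{0,\dots,p-1\}$ be the residue of $-\alpha_k$. The integer $\tau(r_k+\alpha_k)$ is a positive multiple of $p$, so $r_k\ge p/\tau-\alpha_k\ge T$ for large $n$. Moreover, $(\alpha_k)_j\equiv0$ exactly when $j>r_k$. Consequently every homogeneous integer polynomial $P$ of degree $\sum_kr_k$ satisfies

$$Z(P)\equiv\gamma\,[x^r]P,\qquad\gamma=\prod_k(\alpha_k)_{r_k}\not\equiv0.\tag{4.3}$$

Choose cosets $H_1,\dots,H_d$ of the subgroup of order $T$ in $\mathbb F_p^\times$. We shall try all $(2\tau)^d$ choices. Define

$$g(x)=F(x)\prod_{u\le d}\ \prod_{t\in H_u\setminus A}(x_u-t).$$

Let $g'$ be any of $g,x_1g,\dots,x_dg$. Its degree in each variable is at most $T+mB+1\le2T-2$. The sum of $x^j$ over a coset vanishes unless $T$ divides $j$, so

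$$[x_1^{T-1}\cdots x_d^{T-1}]\,g'\equiv T^{-d}\sum_{x\in H_1\times\dots\times H_d}g'(x)\prod_ux_u^{1-T}.\tag{4.4}$$

Put $M=\sum_kr_k-1$, which is of order $p$. The product $g\prod_{u\le d}x_u^{r_u-T+1}$ has at most $mB+d+\sum_{u\le d}r_u\le M$ linear factors. Homogenise them with $x_K$, and add factors $x_K$ until there are $M$. Replace every coefficient by its representative in $\{1,\dots,p\}$. This gives permitted data, with likelihood $L$.

By (4.3), $Z(x_KL)$ is congruent to $\gamma$ times (4.4) with $g'=g$. Likewise $Z(x_uL)$ is congruent to $\gamma$ times (4.4) with $g'=x_ug$.

If the formula is satisfiable, one choice of cosets has $y_u^*\in H_u$ for all $u$. For that choice, Lemma 2 shows that the only non-zero term in (4.4) is at $y^*$. Hence

$$\tilde\pi_u/\tilde\pi_K=Z(x_uL)/Z(x_KL)\equiv y_u^*\pmod p.$$

We test the resulting candidates against the formula and apply (4.1) with $J=d$.

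An arithmetic programme can be run modulo $p$ at polylogarithmic cost per operation. It supplies the same residues, which proves the second claim. ∎

By 1.B, the exponent in the second claim is sharp.

## 5. Concluding remarks

Earlier lower bounds for these problems let the dimension grow. Maennel (2020) showed that a polynomial-time algorithm for the exact Bayes estimates would give one for the permanent, when the prior and the number of classes are part of the input. Sontag and Roy (2011) proved that posterior sampling is NP-hard for very small Dirichlet parameters. Baldoni, Berline, De Loera, Köppe and Vergne (2011) showed that integrating a polynomial over a simplex is NP-hard in general, and gave polynomial-time methods for a fixed number of variables. Dell, Husfeldt, Marx, Taslaman and Wahlén (2014) obtained conditional exponential lower bounds for unrestricted permanents.

None of these results determines the exponent at a given $K$. The sharp exponents in Section 4 seem to be new. They include the conditional optimality of Barvinok's algorithm, implemented with fast multiplication, at every fixed rank $K\ge2$.

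Several ingredients are borrowed:

- The speed-up in 1.B is Kronecker's substitution.
- Lemma 1 rests on the power sums of the Chevalley–Warning theorem. It is a version of the classical analogy between beta integrals and Jacobi sums; see Ireland and Rosen (1990), and Rimányi and Varchenko (2022) for beta integrals over $\mathbb F_p$.
- Dividing the variables into groups is standard in reductions from SETH; see Pătraşcu and Williams (2010).
- Economical integer codes for formulae were used for subset sum by Abboud, Bringmann, Hermelin and Shabtay (2019).

Our contributions are the periodic blank digits of 3.A, which expose a whole clause in one short linear form, and the use of the prime as an extra coordinate in 3.B.

The lower bounds are conditional on SETH, and concern worst-case data and exact or high-precision answers. They do not prevent quadrature or simulation from giving a few correct decimals quickly. For non-integer parameters and $K\ge3$ we have determined the exponent for arithmetic programmes, but have only placed the exponent for bit operations between $K-1$ and $K$.
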